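# Boundedness and Divergence of the Nonmonotonic Penalty Parameter of a Trust-Region Algorithm at Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Alem's trust-region algorithm for equality constrained optimization is designed to approach points at which the reduced Hessian is positive semi-definite. Near such a point, its penalty parameter is known to stay bounded if that matrix is positive definite. We ask what happens when the matrix is singular. We use exact Hessians and exact subproblem solutions, and the radius is not reduced after an accepted step.

Suppose that the data are $C^4$ and that the iterates converge to a minimizer with independent constraint gradients and fourth-order growth on the feasible set. We prove that the penalty parameter is eventually constant and that the convergence is R-linear. For $C^6$ data, this covers every order of growth below six.

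At order six, boundedness fails. We give a polynomial problem on which, from an open set of starting points, every step is accepted, the iterates converge, and the penalty parameter grows geometrically. On a second polynomial problem, with initial and maximal radius equal to one, the parameter diverges while the iterates approach a line of minimizers with quadratic growth.

**Key Words:** Constrained optimization, trust-region methods, nonmonotonic penalty parameter, Fletcher's penalty function, degenerate minimizer, fourth-order growth.

## 1 Introduction

We consider the problem

$$\text{(EQ)}\qquad \min\ f(x),\qquad \text{s. t.}\quad h(x)=0,$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, and the $n\times m$ matrix $\nabla h(x)$ has full column rank. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. A second-order point is a feasible point at which $\nabla_x\ell$ vanishes and the reduced Hessian of $\ell$ is positive semi-definite. It is called degenerate if this matrix is singular.

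El-Alem (Refs. 1-2) studied a trust-region algorithm for (EQ) whose penalty parameter may decrease. Ref. 1 concerns subsequential convergence to a second-order point, which may be degenerate. The local theory of Ref. 2, on the other hand, requires a positive definite reduced Hessian. This leaves a question between the two papers: *does the penalty parameter stay bounded when the point being approached is degenerate?*

The answer depends on how fast $f$ grows along the feasible set.

(i) For $C^4$ data, near an isolated minimizer with fourth-order growth, the parameter is eventually constant (Theorem 4.2). For $C^6$ data, any order of growth below six suffices (Corollary 4.1).

(ii) At an isolated minimizer with sixth-order growth, the parameter can diverge from an open set of starting points (Theorem 5.1).

(iii) If growth is measured by the distance to a set of minimizers, even quadratic growth is not enough. In this example the radius equals one throughout, and the iterates have two limit points (Theorem 5.2).

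Sections 1.1 and 1.2 review earlier work. Section 2 describes the algorithm and Section 3 gives the assumptions. Statement (i) is proved in Section 4, and statements (ii) and (iii) in Section 5. Section 6 contains concluding remarks. All norms are Euclidean. A subscript $k$ denotes evaluation at $x_k$, and a subscript $+$ denotes evaluation at a trial point.

### 1.1 Earlier Results on the Penalty Parameter

The merit function of the algorithm is due to Fletcher (Ref. 3), and the predicted reduction to Powell and Yuan (Ref. 4). The global theories of Refs. 1-2 and 4-6 bound the penalty parameter inside a proof by contradiction, under the supposition that the iterates stay away from stationarity. Such a bound says nothing about a convergent run.

The closest results to ours are the local analyses of Refs. 2 and 4, which bound the parameter under the second-order sufficiency conditions. We know of no earlier bound for these algorithms at a degenerate point. Nor do we know of an example of divergence with independent constraint gradients.

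Another nonmonotonic scheme is given in Ref. 7. More recent second-order methods minimize Fletcher's function directly with a sufficiently large parameter (Ref. 8), or use the $\ell_1$ merit function with correction steps (Ref. 9). They do not use the predicted reduction studied here.

### 1.2 Degenerate Minimizers

Linear convergence of Newton's method at simple singularities is classical (Ref. 10). We take the hypothesis of fourth-order growth from Davis, Drusvyatskiy, and Jiang (Ref. 11), who used it to obtain nearly linear convergence of an adaptive gradient method for unconstrained problems. Our splitting into directions of quadratic and quartic growth is related to their ravine decomposition. The new difficulty here is that the iterates are infeasible. The infeasibility can cancel the small curvature of the model, and this is what drives the penalty parameter upward.

## 2 Trust-Region Algorithm

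We recall the algorithm of Ref. 1. Let $J=\nabla h(x)$, and let $\Pi=\Pi(x)$ be the orthogonal projector onto the null space of $J^T$. Put

$$\lambda(x)=-(J^TJ)^{-1}J^T\nabla f(x),\qquad g=\nabla_x\ell(x,\lambda(x)),\qquad B=\nabla_x^2\ell(x,\lambda(x)).$$

Note that $g=\Pi g$. The algorithm stops if the current iterate is a second-order point.

### 2.1 Computing the Trial Steps

Given a radius $\Delta$, the trial step is $s=s^n+s^t$. The normal component $s^n$ lies in the range of $J$ and minimizes $\|h+J^Ts^n\|$ subject to $\|s^n\|\le\Delta$. Let

$$\hat s=-J(J^TJ)^{-1}h .$$

If $\|\hat s\|\le\Delta$, then $s^n=\hat s$ and we call the normal component *full*. Otherwise we call it *truncated*. The tangential component $s^t$ is a global solution of

$$\min\ (g+Bs^n)^Tt+\tfrac12t^TBt,\qquad\text{s. t.}\quad J^Tt=0,\quad\|t\|\le\Delta. \tag{1}$$

Let $-T$ be the optimal value of (1), and let $N=\|h\|^2-\|h+J^Ts\|^2$. Both $T$ and $N$ are nonnegative, and $\|s\|\le\sqrt2\,\Delta$.

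### 2.2 Testing the Steps

The merit function is

$$\Phi(x,r)=F(x)+r\|h(x)\|^2,\qquad F(x)=f(x)+\lambda(x)^Th(x).$$

With $\delta\lambda=\lambda(x+s)-\lambda(x)$, the actual and predicted reductions are

$$A=\Phi(x,r)-\Phi(x+s,r),\qquad P=D+rN,$$

where

$$D=-g^Ts-\tfrac12s^TBs^t-\delta\lambda^T\big(h+\tfrac12J^Ts\big). \tag{2}$$

The step is accepted if $\Gamma=A/P\ge\eta_1$, where $\eta_1\in(0,1)$. Otherwise a new radius is chosen in $[a_1\|s\|,a_2\|s\|]$, where $0<a_1\le a_2<1/\sqrt2$, and the step is recomputed.

The index $k$ counts accepted steps, and $s_k,\Delta_k,r_k$ belong to the step accepted at $x_k$. The first trial radius at $x_{k+1}$ lies in $[\Delta_k,\Delta_\star]$, where $\Delta_\star$ is a fixed upper bound. This is the rule assumed in the analysis of Ref. 1.

### 2.3 Updating the Penalty Parameter

**Scheme 2.1.** Fix $\rho>0$ and an integer $\nu\ge1$, and set $r_{-1}=\dots=r_{-\nu}=1$. At iteration $k$, let $\underline\rho_{k-1}$ and $\overline\rho_{k-1}$ be the minimum and the maximum of $r_{k-1},\dots,r_{k-\nu}$, and put

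$$\rho_{k-1}=\min\{\underline\rho_{k-1}+\rho,\ \overline\rho_{k-1}\}.$$

If $D+\frac12\rho_{k-1}N\ge0$, use $r=\rho_{k-1}$. Otherwise use

$$r=R+\rho,\qquad R=-2D/N .$$

We call the second case a *jump*. If $N=0$, then $h=0$ and $D=T\ge0$, so there is no jump. The value of $r$ belonging to a rejected step is discarded. In all cases,

$$r\ge1,\qquad P\ge D,\qquad P\ge N/2. \tag{3}$$

## 3 Assumptions

In Section 4 we assume the following about a feasible point $x_\star$.

(A1) $f$ and $h$ are $C^4$ near $x_\star$.

(A2) $\nabla h$ has full column rank at $x_\star$ and at all points generated by the algorithm.

(A3) There is $c_0>0$ such that $f(x)\ge f(x_\star)+c_0\|x-x_\star\|^4$ for all feasible $x$ near $x_\star$.

We translate so that $x_\star=0$ and $f(0)=0$. Since $0$ is a local minimizer, $g(0)=0$ and $H_\star=\Pi(0)B(0)\Pi(0)$ is positive semi-definite. Write the null space $\mathcal T$ of $\nabla h(0)^T$ as an orthogonal sum $K\oplus L$, where $K$ is the kernel of $H_\star$ in $\mathcal T$. Let $Q$ be the orthogonal projector of $\Re^n$ onto $K^\perp$. Define

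$$\sigma=\sigma(x)=\big(\|x\|^4+\|Qx\|^2\big)^{1/4},\qquad \omega=\sigma^3\min\{\sigma,\Delta\}.$$

Thus $\|x\|\le\sigma$ and $\|Qx\|\le\sigma^2$.

All estimates are made for $x$ in a small ball $V$ about $0$ on which $\sigma\le1$. The letters $c$ and $C$ denote positive constants that depend only on $f$ and $h$ and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. Let $U\subset V$ be a ball about $0$ such that $x\in U$ and $\|s\|\le\sigma(x)$ imply $x+s\in V$.

Since $g(x)=\Pi(x)\nabla_x\ell(x,\lambda(0))$, we have $g'(0)=\Pi(0)B(0)$. Hence $g'(0)$ and $h'(0)$ vanish on $K$, and

$$\|g\|+\|h\|\le C\sigma^2. \tag{4}$$

We always have $\|s^n\|\le\|\hat s\|\le C\|h\|$. Comparing $s^n$ with a multiple of $\hat s$ gives

$$N\ge c\|h\|\min\{\|h\|,\Delta\},\qquad\text{and}\qquad N\ge c\|h\|\Delta\ \text{ if } s^n \text{ is truncated}. \tag{5}$$

## 4 Boundedness Results

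### 4.1 Intermediate Results

The first lemma concerns Scheme 2.1 alone. It spells out an observation used in Refs. 1-2.

**Lemma 4.1.** If the values $r_k$ produced by jumps at accepted steps are bounded, then $r_k$ is eventually constant.

*Proof.* We have $r_k\ge\underline\rho_{k-1}$, so $\underline\rho_k$ is nondecreasing. Without a jump, $r_k\le\overline\rho_{k-1}$. Hence $\{r_k\}$ is bounded, and $\underline\rho_k$ has a finite limit $\Lambda$. Choose $k_1$ with $\underline\rho_{k_1}+\rho>\Lambda$. For $k\ge k_1$,

$$r_{k+1}\ge\min\{\underline\rho_{k_1}+\rho,\ r_k\}.$$

If some $r_k$ with $k\ge k_1$ exceeded $\Lambda$, all later terms would be at least a fixed number larger than $\Lambda$, which is impossible. So $r_k\le\Lambda$ and $r_{k+1}\ge r_k$ for $k\ge k_1$. There is no jump after $k_1$, since a jump gives $r_k>\underline\rho_{k-1}+\rho>\Lambda$. After $\nu$ more iterations, $\overline\rho_k=r_k$, and then $r_{k+1}\le r_k$. □

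The next lemma describes $f$ on the feasible set.

**Lemma 4.2.** Assume (A1)-(A3). Let $\bar x$ be feasible and near $0$, and let $\sigma=\sigma(\bar x)$. Then $f(\bar x)\asymp\sigma^4$, and there is a vector $\bar d$ with $\nabla h(\bar x)^T\bar d=0$ and

$$\|\bar d\|\le C\sigma,\qquad g(\bar x)^T\bar d\le-c\sigma^4,\qquad|\bar d^TB(\bar x)\bar d|\le C\sigma^4 .$$

*Proof.* Parametrize the feasible set by a $C^4$ map $\psi(\xi)$, $\xi\in\mathcal T$, such that $\psi(\xi)-\xi$ is orthogonal to $\mathcal T$ and is $O(\|\xi\|^2)$. Let $\varphi=f\circ\psi$ and $\bar x=\psi(\xi)$. Since $\varphi=\ell(\psi(\cdot),\lambda(\bar x))$, for $e\in\mathcal T$ we have

$$\varphi''(\xi)[e,e]=(\psi'(\xi)e)^TB(\bar x)(\psi'(\xi)e)+g(\bar x)^T\psi''(\xi)[e,e]. \tag{6}$$

In particular, $\varphi''(0)=H_\star$ on $\mathcal T$. Write $\xi=w+u$ with $w\in K$ and $u\in L$. Then $\sigma^4\asymp\|w\|^4+\|u\|^2$. Because $0$ minimizes $\varphi$ locally,

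$$\varphi'''(0)[w,w,w]=0\qquad\text{for all } w\in K. \tag{7}$$

Give $w$ weight one and $u$ weight two. The Taylor polynomial of $\varphi$ of degree four has no terms of weight below four. Its part of weight four is

$$\varphi_4(w,u)=\tfrac12u^TH_\star u+\tfrac12\varphi'''(0)[u,w,w]+\tfrac1{24}\varphi''''(0)[w,w,w,w].$$

For $j=0,1,2$, the $j$-th derivative of the Taylor remainder is $o(\|\xi\|^{4-j})$. With $e=w+2u$, Euler's identity applied to each monomial gives

$$\varphi=\varphi_4+o(\sigma^4),\qquad\varphi'(\xi)e=4\varphi_4+o(\sigma^4),\qquad\varphi''(\xi)[e,e]=O(\sigma^4). \tag{8}$$

Apply (A3) at $\psi(tw+t^2u)$ and let $t\to0$. This yields $\varphi_4(w,u)\ge c_0\|w\|^4$. Also $\varphi_4(0,u)>0$ for $u\ne0$. So $\varphi_4$ is positive away from the origin, and homogeneity gives $\varphi_4\asymp\sigma^4$. The claims now follow from (4), (6), and (8), with $\bar d=-\psi'(\xi)e$. □

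We pass to infeasible points as follows. Since $\|h(x+\hat s)\|\le C\|h\|^2$ and $\nabla h(0)$ has full rank, every $x\in V$ has an associated feasible point

$$\bar x=x+\hat s+O(\|h\|^2). \tag{9}$$

By the definition of $\sigma$ and (4), it satisfies

$$\sigma(x)^4\le C\big(\sigma(\bar x)^4+\|h\|^2\big),\qquad\sigma(\bar x)\le C\sigma(x). \tag{10}$$

**Lemma 4.3.** Assume (A1)-(A3). For $x\in V$,

$$c\sigma^4-C\|h\|^2\le F(x)\le C\sigma^4 .$$

*Proof.* By (9) and $g^T\hat s=0$, we have $f(\bar x)=\ell(\bar x,\lambda(x))=F(x)+O(\|h\|^2)$. Now use Lemma 4.2, (4), and (10). □

The following bound replaces the Cauchy decrease, which is too weak at a degenerate point.

**Lemma 4.4.** Assume (A1)-(A3). For $x\in V$ and every $\Delta>0$, we have $T+N\ge c\,\omega$.

*Proof.* By (10), we can fix $\varepsilon\in(0,1)$ such that $\|h\|<\varepsilon\sigma^2$ implies $\sigma(\bar x)\asymp\sigma$. If $\|h\|\ge\varepsilon\sigma^2$, then (5) gives $N\ge c\sigma^2\min\{\sigma^2,\Delta\}\ge c\omega$.

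Otherwise, take $\bar d$ from Lemma 4.2 and put $d=\Pi(x)\bar d$. Then $\|d-\bar d\|\le C\|h\|\sigma$ and $g^Td=g^T\bar d$. By (9),

$$g(\bar x)^T\bar d=\nabla_x\ell(\bar x,\lambda(x))^T\bar d=(g+B\hat s)^Td+O(\|h\|^2\sigma).$$

Also $d^TBd=\bar d^TB(\bar x)\bar d+O(\|h\|\sigma^2)$. By (4), for $V$ small enough,

$$(g+B\hat s)^Td\le-c\sigma^4,\qquad d^TBd\le C\sigma^4 .$$

Let $t=c'\min\{1,\Delta/\sigma\}\,d$ with a small constant $c'>0$. This vector is feasible for (1), and so

$$T\ge c\,\omega-C\|s^n-\hat s\|\,\Delta .$$

The last term vanishes if $s^n$ is full. If $s^n$ is truncated, it is at most $C\|h\|\Delta\le CN$. □

Next we estimate $D$. The cancellation in (11) below is the one behind the predicted reduction of Ref. 4.

**Lemma 4.5.** Assume (A1)-(A3), and let $x,x+s\in V$. Then

$$|(s^n)^T(Bs+J\delta\lambda)|\le C\|s^n\|\,\|s\|\,(\sigma^2+\|s\|). \tag{11}$$

If $s^n$ is truncated, then $D\ge T-CN$. If $s^n$ is full, then

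$$D\ge T-CN-CN^{1/2}\|s\|\,(\sigma^2+\|s\|). \tag{12}$$

*Proof.* We have $g_+-g=Bs+J\delta\lambda+O(\|s\|^2)$ and $(s^n)^Tg=0$. Moreover,

$$(s^n)^Tg_+=(s^n)^T(\Pi_+-\Pi)g_+,\qquad \|g_+\|\le C(\sigma^2+\|s\|).$$

This proves (11). From (1) and (2),

$$D=T+\tfrac12(s^n)^TBs^t-\delta\lambda^T\big(h+\tfrac12J^Ts^n\big).$$

The last two terms are $O(\|h\|\Delta)$, which is $O(N)$ in the truncated case. In the full case, $h=-J^Ts^n$ and $N=\|h\|^2$, so

$$D=T-\tfrac12(s^n)^TBs^n+\tfrac12(s^n)^T(Bs+J\delta\lambda).$$

Now (12) follows from (11). □

The last two lemmas treat steps whose length is at most a multiple of $\sigma$.

**Lemma 4.6.** Assume (A1)-(A3). For every $M\ge1$ there are constants $C_M,c_M>0$ with the following property. If $x,x+s\in V$ and $\|s\|\le M\sigma$, then

$$D+C_MN\ge0,\qquad P\ge c_M\,\omega .$$

In particular, a jump at such a step has $R\le2C_M$.

*Proof.* We have $\|s\|(\sigma^2+\|s\|)\le(M+1)\sigma\|s\|$ and $\sigma^2\|s\|^2\le2M^2\omega$. So the last term of (12) is bounded by a constant, depending on $M$, times $(N\omega)^{1/2}$. Lemmas 4.4 and 4.5 and Young's inequality then give $D+C_MN\ge c\,\omega$, for full and truncated steps alike. By (3), $(1+2C_M)P\ge c\,\omega$. □

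**Lemma 4.7.** Assume (A1)-(A3). If $x\in U\setminus\{0\}$ and $\|s\|\le\sigma$, then

$$|\Gamma-1|\le Cr\|s\|/\sigma .$$

*Proof.* We first show that

$$\|Qs\|\le C\sigma^2. \tag{13}$$

By (4), $\|s^n\|\le C\sigma^2$. The component of $s^t$ orthogonal to $\mathcal T$ is $(\Pi(x)-\Pi(0))s^t=O(\sigma^2)$. Let $u$ be the component of $s^t$ in $L$. The optimality conditions for (1) (see Ref. 12) give

$$(\Pi B\Pi+\gamma I)s^t=-g-\Pi Bs^n,\qquad\gamma\ge0 .$$

Take the inner product with $u$, and use $\|\Pi B\Pi-H_\star\|\le C\sigma$ and $u^Ts^t=\|u\|^2$. We obtain $c\|u\|^2\le C\sigma^2\|u\|$, which proves (13).

Taylor expansion of $F_+=\ell(x+s,\lambda(x))+\delta\lambda^Th_+$ gives

$$F-F_+-D=-\tfrac12(s^n)^T(Bs+J\delta\lambda)-\tfrac16\,\mathcal C_x(s)+O(\|s\|^4), \tag{14}$$

where

$$\mathcal C_x(s)=\nabla_x^3\ell(x,\lambda(x))[s,s,s]+3(\lambda'(x)s)^Th''(x)[s,s].$$

We claim that $\mathcal C_0$ vanishes on $K$. For $w\in K$, the relations $g'(0)w=0$ and $h\circ\psi=0$ give

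$$B(0)w=-\nabla h(0)\lambda'(0)w,\qquad\nabla h(0)^T\psi''(0)[w,w]=-h''(0)[w,w].$$

Hence, by the chain rule and (7),

$$\mathcal C_0(w)=\nabla_x^3\ell(0,\lambda(0))[w,w,w]+3w^TB(0)\psi''(0)[w,w]=\varphi'''(0)[w,w,w]=0 .$$

It follows that $|\mathcal C_x(s)|\le C(\|x\|\|s\|^3+\|Qs\|\|s\|^2)\le C\sigma^2\|s\|^2$. By (11) and $\|s^n\|\le\min\{\|s\|,C\sigma^2\}$, the other terms on the right of (14) obey the same bound. By (4), so does $\|h+J^Ts\|^2-\|h_+\|^2$. Therefore $|A-P|\le Cr\sigma^2\|s\|^2$. Finally, Lemma 4.6 with $M=1$ gives $P\ge c\omega\ge c\sigma^3\|s\|$. □

### 4.2 Main Result

Near $x_\star$, a trial step may call for an arbitrarily large penalty parameter (Remark 5.1). The first theorem shows that such a step is never accepted as long as it stays in $V$.

**Theorem 4.1.** Assume (A1)-(A3). There is a constant $R_\star$, depending only on $f$, $h$, and $\rho$, such that every jump at an accepted step with $x_k,x_{k+1}\in V$ has $r_k\le R_\star+\rho$.

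*Proof.* We drop the index $k$. Let $M\ge2$ be a constant to be fixed below. If $s^n$ is truncated, Lemma 4.5 bounds $R$. If $\|s\|\le M\sigma$, Lemma 4.6 bounds $R$.

So suppose that $s^n$ is full and $\|s\|>M\sigma$. Then $N=\|h\|^2$, and (12) gives

$$\tfrac12R\|h\|^2\le C\|h\|^2+C\|h\|\,\|s\|^2 .$$

We may assume that $R$ exceeds $\rho$ and any constant fixed in advance. Then $\|h\|\le C\|s\|^2/R$, and hence $r\|h\|^2\le C\|s\|^4/R$.

The step is accepted, so $\Phi(x+s,r)\le\Phi(x,r)$. Since $r$ is large, Lemma 4.3 applied at both points yields

$$c\|x+s\|^4\le\Phi(x+s,r)\le\Phi(x,r)\le C\|s\|^4\big(M^{-4}+R^{-1}\big).$$

But $\|x+s\|\ge\|s\|-\sigma\ge\|s\|/2$. Thus $c\le C(M^{-4}+R^{-1})$, with $c$ and $C$ independent of $M$. Fix $M$ so that $CM^{-4}\le c/2$. Then $R\le2C/c$. □

**Theorem 4.2.** Assume (A1)-(A3). Suppose that the algorithm generates an infinite sequence with $x_k\in U$ for all large $k$, as is the case if $x_k\to x_\star$. Then $r_k$ equals a constant $r$ for all large $k$. Moreover, $\Phi(x_k,r)$ converges to $f(x_\star)$ Q-linearly, and $x_k$ converges to $x_\star$ R-linearly.

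*Proof.* The first claim follows from Theorem 4.1 and Lemma 4.1. Choose $k_1$ such that $x_k\in U$ and $r_k=\rho_{k-1}=r$ for $k\ge k_1$. From now on, constants may depend on the run. We have $\sigma_k>0$, since the algorithm does not stop.

By Lemma 4.6, a trial step with $\|s\|\le\sigma_k$ has a penalty parameter of at most $\max\{r,2C_1+\rho\}$. By Lemma 4.7, there is therefore $\kappa>0$ such that every trial step with $\|s\|\le\kappa\sigma_k$ is accepted. A rejection at $x_k$ thus leaves a radius of at least $a_1\kappa\sigma_k$. Since acceptance does not reduce the radius,

$$\Delta_k\ge c\min_{k_1\le j\le k}\sigma_j . \tag{15}$$

Let $E_k=\Phi(x_k,r)$. Then $E_k-E_{k+1}\ge\eta_1P_k>0$, and $E_k$ is bounded below, so $P_k\to0$. If $\sigma_k$ were bounded away from zero, we would have $\|s_k\|\le M\sigma_k$ for some $M$. Then (15) and Lemma 4.6 would bound $P_k$ away from zero. Hence $\liminf\sigma_k=0$.

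Lemma 4.3 and (4) give $|E_k|\le C\sigma_k^4$, so $E_k$ decreases to zero. For $k_1\le j\le k$ we have $E_k\le E_j\le C\sigma_j^4$, and (15) becomes

$$\Delta_k\ge cE_k^{1/4}. \tag{16}$$

By (3) and (5),

$$\|h_k\|\min\{\|h_k\|,\Delta_k\}\le CP_k\le CE_k .$$

If $\|h_k\|>\Delta_k$, this and (16) give $E_k^{1/2}\le CE_k$, which is false for large $k$. Hence $\|h_k\|^2\le CE_k$, and Lemma 4.3 gives $\sigma_k^4\asymp E_k$.

It follows that $\Delta_k\ge c\sigma_k$ and that $\|s_k\|\le\sigma_k+\sigma_{k+1}\le M\sigma_k$ for a fixed $M$. Lemma 4.6 now yields $P_k\ge c\sigma_k^4\ge cE_k$. Therefore $E_{k+1}\le(1-\eta_1c)E_k$ and $\|x_k\|\le CE_k^{1/4}$ for all large $k$. □

For smoother data, there is no order of growth strictly between four and six.

**Corollary 4.1.** Assume (A2), and let $f$ and $h$ be $C^6$ near $x_\star$. Suppose that $f(x)\ge f(x_\star)+c_0\|x-x_\star\|^\beta$ for all feasible $x$ near $x_\star$, where $c_0>0$ and $\beta<6$. Then the conclusions of Theorems 4.1 and 4.2 hold.

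*Proof.* Expansion (8) uses only local minimality, and it shows that $\varphi_4\ge0$. Suppose that $\varphi_4$ vanishes at some $(w,u)\ne0$. Then $w\ne0$ and $\varphi(tw+t^2u)=bt^5+O(t^6)$ for some $b$. Since $t$ may have either sign, $b=0$. This contradicts $\beta<6$. So $\varphi_4$ is positive away from the origin, and (A3) follows from (8). □

## 5 Divergence Results

### 5.1 Intermediate Results

Our examples have variables $x=(p,y)$, with $y$ a scalar, and a single constraint:

$$h(x)=y-q(p),\qquad f(x)=\phi(p)+p_1^2\,h(x). \tag{17}$$

Here $\phi$ and $q$ are polynomials, and $f=\phi$ on the feasible set. Since $\partial h/\partial y=1$, the standing assumptions of Ref. 1 hold on every bounded convex set.

Let $e_1$ be the first coordinate vector, and put

$$\mu=\frac{\nabla q^T(\nabla\phi+2p_1he_1)}{1+\|\nabla q\|^2},\qquad H=\nabla^2\phi+2he_1e_1^T-\mu\nabla^2q .$$

Direct differentiation gives $\lambda=\mu-p_1^2$, $F=\phi+\mu h$, and

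$$g=(\nabla\phi+2p_1he_1,\ 0)+\mu\nabla h,\qquad B=\operatorname{diag}(H,0)+2p_1(e_1\nabla h^T+\nabla h\,e_1^T).$$

Suppose that $s^n$ is full, and let $d$ be the $p$-part of $s$. Then $\nabla h^Ts=-h$, and

$$g^Ts+\tfrac12s^TBs=\mathcal M(d)-\mu h,\qquad\mathcal M(d)=\nabla\phi^Td+\tfrac12d^THd .$$

Thus (1) amounts to minimizing $\mathcal M(d)$ subject to $\|s^t\|\le\Delta$. The new constraint value is

$$h_+=-\big[q(p+d)-q(p)-\nabla q^Td\big]. \tag{18}$$

Let $\hat d=h\nabla q/\|\nabla h\|^2$ be the $p$-part of $s^n$. We have

$$s^TBs^n=d^TH\hat d-2p_1h(d_1+\hat d_1),\qquad \delta\lambda=-2p_1d_1-d_1^2+\mu_+-\mu .$$

Substitution in (2) gives

$$D=-\mathcal M(d)+\tfrac12h\,d_1^2+\Big[\tfrac12d^TH\hat d-p_1h\hat d_1+\tfrac12(3\mu-\mu_+)h\Big]. \tag{19}$$

The bracket will be negligible. A negative $h$ lowers the curvature $H_{11}$, which permits a long step $d_1$. The term $\frac12hd_1^2$ then makes $D$ negative.

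**Lemma 5.1.** Let $x_{k+1}=x_k+s_k$, where $s_k$ is the trial step at $x_k$ for every radius between the initial radius and $\Delta_\star$. Suppose that its normal component is full and that $h_k\neq0$. Let $R_k=-2D_k/h_k^2$, and suppose that for all $k$

$$F_{k+1}\le F_k,\qquad|h_{k+1}|\le\tfrac12|h_k|,\qquad R_{k+1}\ge\tfrac32R_k,\qquad R_0>\max\{1,2\rho\}.$$

Then the algorithm generates $\{x_k\}$ without rejecting a step, and $r_k=R_k+\rho$ for all $k$.

*Proof.* We use induction on $k$. We have $\rho_{-1}=1<R_0$. For $k\ge1$, we have $\rho_{k-1}\le\overline\rho_{k-1}=R_{k-1}+\rho<R_k$. So a jump occurs and $r_k=R_k+\rho$. Since $R_k\ge\rho$,

$$A_k\ge\tfrac34(R_k+\rho)h_k^2\ge\big(\tfrac12R_k+\rho\big)h_k^2=P_k .$$

Hence the step is accepted, and the radius is not reduced. □

### 5.2 An Isolated Minimizer of Order Six

In (17), take

$$\phi=p_1^6+p_2^6,\qquad q=\alpha_1p_1^4+\alpha_2p_1^2p_2^2+\alpha_3p_2^4, \tag{20}$$

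where the coefficients solve

$$\begin{aligned}4131\alpha_1+2131\alpha_2+131\alpha_3&=10240/3,\\ 2131\alpha_2+262\alpha_3&=2560/27,\\ 3780\alpha_1+1890\alpha_2&=454400/27.\end{aligned} \tag{21}$$

This system is nonsingular, and its solution is approximately $(-3.061,\ 15.026,\ -121.857)$. The origin is the unique global solution of (EQ), and $f\ge c\|x\|^6$ at nearby feasible points.

**Theorem 5.1.** Consider problem (17), (20), with any choice of the algorithmic parameters and of the initial radius. There is a nonempty open set of starting points, with the origin in its closure, from which no step is rejected, $x_k\to0$, and

$$\frac{r_{k+1}}{r_k}\to\frac{25}{16},\qquad r_k\|x_k\|^2\to\frac{351}{1000}.$$

*Proof.* Put $\theta=p_2^2/p_1^2$, $z=-h/p_1^4$, and $w=p_2$. Let $(\theta,z)$ be near $(1,40/3)$, and let $w\ne0$ be small. Then $\mu=O(w^8)$ and

$$H=\operatorname{diag}\big((30-2z)p_1^4,\ 30p_2^4\big)+O(w^{10}).$$

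This matrix is positive definite. The step with $d=-H^{-1}\nabla\phi$ has length $O(w)$. For small $w$ it is therefore the trial step for every radius not smaller than the initial one. It gives

$$p_{1,+}=(a+O(w^6))\,p_1,\qquad p_{2,+}=\big(\tfrac45+O(w^6)\big)p_2,\qquad a=a(z)=\frac{12-z}{15-z}.$$

By (18),

$$\theta_+=\frac{16\,\theta}{25\,a^2}+O(w^6),\qquad z_+=\frac{G(\theta,a)}{a^4}+O(w^6), \tag{22}$$

where

$$G(\theta,a)=\alpha_1(a^4-4a+3)+\alpha_2\theta\big(\tfrac{16}{25}a^2-2a+\tfrac75\big)+\tfrac{131}{625}\alpha_3\theta^2 .$$

At $z=40/3$ we have $a=-4/5$ and $a'(z)=-27/25$. Equations (21) say that, at $(\theta,a)=(1,-4/5)$,

$$G=\tfrac{40}3a^4,\qquad G_\theta=\tfrac{10}{27}a^4,\qquad G_a=-\tfrac{1775}{27}a^4 .$$

In particular, $\partial(G/a^4)/\partial a=25/27$ there. Hence $(1,40/3)$ is a fixed point of (22) with the error terms omitted, and the Jacobian at this point is

$$\begin{bmatrix}1&-27/10\\ 10/27&-1\end{bmatrix}.$$

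This matrix is nilpotent. So, in a suitable norm and near the fixed point, the distance $\epsilon$ from $(\theta,z)$ to the fixed point satisfies $\epsilon_+\le\frac12\epsilon+Cw^6$. Also $0<|w_+|\le0.9|w|$. Choose $\bar\epsilon$ small and then $\bar w$ small. The open set $\{\epsilon<\bar\epsilon,\ 0<|w|<\bar w\}$ is mapped into itself, and $\epsilon_k\to0$, $w_k\to0$ along every orbit in it.

The bracket in (19) is $O(w^{12})$. As $(\epsilon,w)\to0$, we have $d_1/p_1\to-9/5$ and $d_2/p_2\to-1/5$. Using $\mathcal M(d)=\frac12\nabla\phi^Td$, we obtain

$$\frac{D}{w^6}\to\Big(\frac{27}5+\frac35\Big)-\frac{20}3\cdot\frac{81}{25}=-\frac{78}5,\qquad\frac{h^2}{w^8}\to\frac{1600}9 .$$

Hence $Rw^2\to351/2000$. Moreover, $F/w^6\to2$, $F_+/F\to(4/5)^6$, and $h_+/h\to(4/5)^4<1/2$. For small $\bar\epsilon$ and $\bar w$, Lemma 5.1 applies. The stated limits follow from $w_{k+1}/w_k\to4/5$ and $\|x_k\|^2/w_k^2\to2$. □

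The divergence is not caused by a lack of exactness of the merit function. Here $|\mu|\le C(\|p\|^8+\|p\|^4|h|)$, so $\Phi(x,1)\ge\frac12(\phi+h^2)$ near the origin. Nor is it peculiar to Scheme 2.1. Any rule that makes $P_k$ positive along these iterates needs $r_k>R_k/2$.

### 5.3 A Line of Minimizers with Quadratic Growth

In (17), now take

$$\phi=\chi(p_1)\,p_2^2,\qquad q=p_2^2,\qquad\chi(t)=1-\tfrac12\big(t^2-\tfrac14\big)+8\big(t^2-\tfrac14\big)^2 . \tag{23}$$

Since $\chi\ge127/128$, the solution set $S$ is the $p_1$-axis, and $f\ge c\operatorname{dist}(x,S)^2$ at feasible points near $S$.

**Theorem 5.2.** Consider problem (17), (23), with the initial radius and $\Delta_\star$ equal to one and the other parameters arbitrary. There is a nonempty open set of starting points from which no step is rejected, $\operatorname{dist}(x_k,S)\to0$ geometrically, and $r_k\to\infty$ geometrically. The iterates have exactly two limit points.

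*Proof.* Put $t=p_1$, $w=p_2$, and $z=-h/w^2$. Let $(t,z)$ be near $(1/2,9)$, and let $w\ne0$ be small. Then $s^n$ is full, $\mu=O(w^2)$, and $\hat d=(0,O(w^3))$. Writing $d=(v,we)$, we have

$$\mathcal M(d)/w^2=\chi'v+2\chi e+\big(\tfrac12\chi''-z\big)v^2+2\chi've+(\chi-\mu)e^2 . \tag{24}$$

The trust-region constraint is

$$v^2+(1+4w^2)(we-\hat d_2)^2\le1 . \tag{25}$$

At $t=1/2$ we have $\chi=1$, $\chi'=-1/2$, and $\chi''=15$. For $t=1/2$, $z=9$, and $\mu=0$, the minimum of (24) over $e$ is $-1+\frac12v-\frac74v^2$. On $|v|\le1$ this concave function has the unique minimizer $v=-1$, with value $-13/4$.

Strict concavity, and the strict inequality between the two endpoint values, persist for $(t,z)$ near $(1/2,9)$. The function (24) is uniformly coercive in $e$, and every pair $(v,e)$ with $|v|<1$ satisfies (25) for small $w$. Hence, as $w\to0$, the minimizers of (24) subject to (25) converge to

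$$(v,e)=\big(-1,\ -1+\chi'(t)/\chi(t)\big),$$

uniformly for $(t,z)$ near $(1/2,9)$. The matrix $H$ is indefinite, so (25) is active and $v=-1+O(w^2)$. By (18),

$$t_+=t-1+O(w^2),\qquad w_+=(1+e)w,\qquad z_+=\frac{e^2}{(1+e)^2}.$$

The limit of $e$ does not depend on $z$. It equals $-3/2$ at $t=1/2$, which corresponds to $w_+=-w/2$ and $z_+=9$. The problem is even in $p_1$, so the same analysis applies near $t=-1/2$. With $\tau=|t|-1/2$, we have $\tau_+=-\tau+O(w^2)$ in both cases.

Choose $\delta>0$ small, then $\delta'>0$ small, and then $\bar w>0$ small. If $|z-9|<\delta$, $|\tau|<\delta'$, and $0<|w|<\bar w$, then $|z_+-9|<\delta$ and $0<|w_+|\le0.6|w|$. Start with

$$|z_0-9|<\delta,\qquad|\tau_0|<\delta'/2,\qquad0<|w_0|<\bar w .$$

Since $|\tau_k|\le|\tau_0|+C\sum_{j<k}w_j^2<\delta'$, the three conditions hold for all $k$. Moreover, $t_{k+2}-t_k=O(w_k^2)$, so the even and the odd iterates converge to two distinct points of $S$.

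The bracket in (19) is $O(w^4)$. As $(\tau,z,w)\to(0,9,0)$,

$$\frac D{w^2}\to\frac{13}4-\frac92=-\frac54,\qquad Rw^2\to\frac5{162},\qquad\frac F{w^2}\to1,\qquad\frac{F_+}F\to\frac14,\qquad\frac{h_+}h\to\frac14 .$$

For small $\delta$, $\delta'$, and $\bar w$, Lemma 5.1 applies and completes the proof. □

**Remark 5.1.** Theorem 4.1 is false for rejected steps. In (17), take $p$ scalar, $\phi=p^4$, and $q=0$, so that (A1)-(A3) hold. Fix a small radius $\Delta$. At $x=(p,-8p^2)$ with small $p>0$, we have $H=-4p^2$ and $d=-\Delta$. Then (19) gives

$$R=\frac{\Delta^2-2p\Delta}{16p^2}\to\infty\qquad\text{as } p\to0 .$$

The proof of Theorem 4.2 therefore makes real use of the provision in Scheme 2.1 that discards the values belonging to rejected steps.

## 6 Concluding Remarks

For smooth data, the penalty parameter of El-Alem's algorithm is eventually constant near every isolated minimizer with independent constraint gradients whose order of growth is less than six. Order six is the first at which it can diverge. The divergence occurs for polynomial data and for an open set of starting points. The global arguments that bound the parameter only away from stationarity therefore cannot be made unconditional for this algorithm.

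Theorem 5.1 shows that sixth-order growth permits divergence, not that it forces it. In Theorem 5.2 the iterates do not converge to a single point. We have not determined whether the parameter can diverge along a run that converges to a nonisolated minimizer with quadratic growth.

## 7 References

1. EL-ALEM, M. M., *Convergence to a Second-Order Point of a Trust-Region Algorithm with a Nonmonotonic Penalty Parameter for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 91, No. 1, 1996.

2. EL-ALEM, M. M., *A Robust Trust-Region Algorithm with a Nonmonotonic Penalty Parameter Scheme for Constrained Optimization*, SIAM Journal on Optimization, Vol. 5, pp. 348-378, 1995.

3. FLETCHER, R., *A Class of Methods for Nonlinear Programming with Termination and Convergence Properties*, Integer and Nonlinear Programming, Edited by J. Abadie, North-Holland, Amsterdam, 1970.

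4. POWELL, M. J. D., and YUAN, Y., *A Trust Region Algorithm for Equality Constrained Optimization*, Mathematical Programming, Vol. 49, pp. 189-211, 1991.

5. EL-ALEM, M. M., *A Global Convergence Theory for the Celis-Dennis-Tapia Trust-Region Algorithm for Constrained Optimization*, SIAM Journal on Numerical Analysis, Vol. 28, pp. 266-290, 1991.

6. DENNIS, J. E., EL-ALEM, M. M., and MACIEL, M. C., *A Global Convergence Theory for General Trust-Region-Based Algorithms for Equality Constrained Optimization*, SIAM Journal on Optimization, Vol. 7, pp. 177-207, 1997.

7. GOMES, F. A. M., MACIEL, M. C., and MARTÍNEZ, J. M., *Nonlinear Programming Algorithms Using Trust Regions and Augmented Lagrangians with Nonmonotone Penalty Parameters*, Mathematical Programming, Vol. 84, pp. 161-200, 1999.

8. GOYENS, F., EFTEKHARI, A., and BOUMAL, N., *Computing Second-Order Points Under Equality Constraints: Revisiting Fletcher's Augmented Lagrangian*, arXiv:2204.01448, 2024.

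9. DIMOU, N., and O'NEILL, M. J., *A Sequential Cubic Programming Method with Second-Order Complexity Guarantees for Equality Constrained Optimization*, arXiv:2604.02747, 2026.

10. GRIEWANK, A., *On Solving Nonlinear Equations with Simple Singularities or Nearly Singular Solutions*, SIAM Review, Vol. 27, pp. 537-563, 1985.

11. DAVIS, D., DRUSVYATSKIY, D., and JIANG, L., *Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly Under Fourth-Order Growth*, arXiv:2409.19791, 2024.

12. MORÉ, J. J., and SORENSEN, D. C., *Computing a Trust Region Step*, SIAM Journal on Scientific and Statistical Computing, Vol. 4, pp. 553-572, 1983.
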